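# Isotone objective functions in max-linear programming

Claude

*Autonomous unpublished manuscript*

Write $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. Butkovič and Aminu minimized max-linear functions subject to $A\otimes z\oplus c=B\otimes z\oplus d$, with integer entries, in pseudo-polynomial time. We ask for which isotone functions this is possible, when the variables lie in a given interval and some of them need not enter the objective. Suppose that the function is efficiently computable and that its thresholds are decided by small monotone circuits. Then it is possible if and only if the maximal integer points of every sublevel set can be listed in pseudo-polynomial time. The 'only if' part assumes a non-uniform, almost-everywhere form of $\mathrm{FPT}\ne\mathrm{W[P]}$. We also prove, unconditionally, that the criterion fails without the condition on circuits. An explicit isotone function of $n$ variables has at least $n^{\sqrt{\log\log n}}$ such points for large $n$, and yet it can be minimized in pseudo-polynomial time.

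*Keywords:* max-linear programming; isotone function; pseudo-polynomial algorithm; monotone circuit.

## 1. Problem formulation

Two groups of processors start work at times $x_1,\dots,x_n$ and $y_1,\dots,y_{n'}$. A product is ready when the last of its parts is ready, but not before a given release time. The requirement that $m$ given pairs of products be finished simultaneously is a two-sided max-linear system

$$A\otimes z\oplus c=B\otimes z\oplus d,\qquad z=(x|y),\tag{1}$$

where $(A\otimes z)_i=\max_j(a_{ij}+z_j)$ and $\oplus$ is the componentwise maximum. This is a version of the multiprocessor interactive system of Butkovič & Aminu (2009). We suppose that all entries are integers and that all processors start within an integer 'horizon' $T\geqslant1$:

$$0\leqslant z_j\leqslant T\qquad(j=1,\dots,n+n').\tag{2}$$

The owner of the first group pays a cost $f_n(x)$ which is 'isotone', that is, $x\leqslant x'$ implies $f_n(x)\leqslant f_n(x')$. The cost may be the latest starting time, the median starting time or a sum of penalties for delay. An 'objective' is a sequence $f=(f_n)$ of isotone functions with integer values at integer points. For a fixed objective we study the problem

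$$\mathrm{MLP}(f):\qquad f_n(x)\to\min\quad\text{s.t. (1) and (2)}.$$

The input is the system and $T$. The task is to find the optimal value $f^{\min}$ and an optimal solution, or to report infeasibility. Let $K$ be the greatest of $T$ and the absolute values of the entries. 'Pseudo-polynomial' means polynomial in $m,n,n'$ and $K$.

Butkovič & Aminu (2009) gave a pseudo-polynomial method for max-linear objectives. They closed by showing that minimization of $2^{x_1}+\dots+2^{x_n}$ is *NP*-complete, and by remarking that some of their results extend to isotone functions. This raises the question of where, among isotone functions, the border lies.

Let $G=\{0,\dots,T\}^n$. A maximal element of $\{x\in G;\ f_n(x)\leqslant\alpha\}$ will be called a 'corner' at level $\alpha$, and $\kappa(n,T,\alpha)$ denotes the number of corners. One feasibility check per corner decides whether $f^{\min}\leqslant\alpha$. We prove two results about whether one can do substantially better.

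1. Suppose that the inequalities $f_n(x)>\alpha$ are decided by small monotone circuits. This holds for the usual scheduling criteria. Then any $2^r$ corners, however they are arranged, suffice to encode satisfiability of circuits with $r$ inputs (Theorem 4.1). Under the hypothesis (H) of Section 4, an efficiently computable objective of this kind can therefore be minimized in pseudo-polynomial time exactly when its corners can be listed in pseudo-polynomial time (Theorem 4.3). The lower bound uses the variables $y$.
2. Without the condition on circuits the criterion is false. We construct an objective with superpolynomially many corners and a pseudo-polynomial algorithm for it (Theorem 6.2).

Two-sided systems were solved in pseudo-polynomial time by Cuninghame-Green & Butkovič (2003). They are equivalent to mean-payoff games (Akian *et al.*, 2012), for which strongly polynomial algorithms have recently been given, see Comin (2026) and the work of OpenAI described there. Exact methods are known for particular non-linear objectives: linear-fractional (Gaubert *et al.*, 2012), and pseudolinear and pseudoquadratic (Parsons *et al.*, 2020). Aminu & Butkovič (2012) treated non-linear objectives heuristically. On the negative side, the case $f_n=x_1+\dots+x_n$, $T=1$ is essentially weighted satisfiability of monotone circuits, which is W[P]-complete (Abrahamson *et al.*, 1995) and hard to approximate (Marx, 2013). We know of no earlier lower bound that applies to each objective in such a class in terms of its own number of corners.

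Our elimination of negations adapts the pseudo-complements that Berkowitz (1982) introduced for slice functions. The algorithm of Section 6 runs the method of approximations, devised by Razborov (1985) and refined by Alon & Boppana (1987) to prove lower bounds. Its objective is built from the norm graphs of Kollár *et al.* (1996).

## 2. Max-algebraic and Boolean prerequisites

Throughout, $N=\{1,\dots,n\}$ and logarithms are to base 2. A 'solution' is a vector satisfying (1) and (2).

LEMMA 2.1 If a solution exists, then $f^{\min}$ is attained at an integer solution.

*Proof.* Rounding down commutes with maximum and with addition of integers. Hence $\lfloor z\rfloor$ is a solution whenever $z$ is, and its cost is not greater. □

A 'circuit' consists of inputs, constants, NOT gates, and AND and OR gates with two arguments. Its size is the number of all these nodes. It is 'monotone' if it has no NOT gate. We write $[P]$ for the truth value of $P$. A vector $x\in G$ is presented to a circuit by the $nT$ bits $[x_j\geqslant t]$, where $j\in N$ and $1\leqslant t\leqslant T$. The next two lemmas are standard in substance.

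LEMMA 2.2 Given a monotone circuit $C$, one can construct in polynomial time a system with horizon $T$ and entries in $[-T,1]$ such that $x\in G$ extends to an integer solution if and only if $C(x)=1$.

*Proof.* Take a variable $y_g$ for every node $g$ and require

- $y_g\leqslant\max(0,x_j+1-t)$ if $g$ is the input $[x_j\geqslant t]$;
- $y_g\leqslant0$ if $g$ is the constant 0;
- $y_g\leqslant y_{g'}$ and $y_g\leqslant y_{g''}$ if $g=g'\wedge g''$;
- $y_g\leqslant y_{g'}\oplus y_{g''}$ if $g=g'\vee g''$;
- $1\leqslant y_g$ if $g$ is the output.

By induction, $y_g\geqslant1$ implies $g(x)=1$. Conversely, if $C(x)=1$, then $y_g=g(x)$ is a solution.

Write each inequality $a\leqslant b$ as $a\oplus b=b$. Both sides are non-negative under (2). So absent variables may be given the coefficient $-T$, and absent constants the value 0. □

LEMMA 2.3 Given a system and $u\in G$, one can find an integer solution with $x\leqslant u$, or decide that there is none, in pseudo-polynomial time. One can also construct in pseudo-polynomial time a monotone circuit that accepts $u\in G$ exactly when such a solution exists.

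*Proof.* Put $\nu=n+n'$ and $z_0=0$, and regard $c$ and $d$ as columns with index 0. The system consists of $2m$ inequalities of the form $\max_j(a_j+z_j)\leqslant\max_l(b_l+z_l)$. Let $\Phi_j(z)$ be the minimum of $\max_l(b_l+z_l)-a_j$ over these inequalities. Then $\Phi_j$ is isotone, and (1) says that $z_j\leqslant\Phi_j(z)$ for $j=0,\dots,\nu$.

Start from $z=(u|T,\dots,T)$ and apply $\nu T$ times the simultaneous update

$$z_j:=\max\bigl(0,\min(z_j,\Phi_j(z))\bigr)\qquad(j=1,\dots,\nu).$$

The iterates are integer, non-negative and non-increasing, so the last one, $z$, is a fixed point. A solution $w$ below the starting vector stays below every iterate. If $w$ exists, then $\Phi_j(z)\geqslant w_j\geqslant0$ for $j=0,\dots,\nu$. Conversely, if all $\Phi_j(z)\geqslant0$, then the fixed point $z$ is a solution.

Finally, $[\Phi_j(z)\geqslant t]$ is a conjunction of disjunctions of the bits $[z_l\geqslant t+a_j-b_l]$, some of which are constants. Hence both the updates and the last test are computed by a monotone circuit. □

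An objective is 'computable' if its values on $G$ can be found in time polynomial in $n$ and $T$. It is 'expressible' if the functions $[f_n(x)>\alpha]$ on $G$ have monotone circuits whose size is bounded by one polynomial in $n$ and $T$ for all $\alpha$. By Lemma 2.2, the constraint $f_n(x)>\alpha$ can then be imposed on integer vectors by a small max-linear system.

PROPOSITION 2.1 The following objectives are expressible. Here 'few' means polynomially many in $n$ and $T$.

(a) Those obtained from $x_1,\dots,x_n$ in few steps, where each step applies an isotone function to one or two earlier results and each result takes few values on $G$.

(b) Sums of few functions of type (a), with arbitrary non-negative weights.

*Proof.* (a) For an isotone $\psi$, the bit $[\psi(a,b)\geqslant t]$ is the disjunction of $[a\geqslant a']\wedge[b\geqslant b']$ over the possible values $a',b'$ with $\psi(a',b')\geqslant t$.

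(b) Each summand $a$ is a constant plus a non-negative combination of few bits $[a\geqslant a']$. So $[f_n(x)>\alpha]$ is a weighted threshold function of these bits, with non-negative weights. Every such function has a monotone circuit of size polynomial in the number of its arguments (Beimel & Weinreb, 2006). □

In particular, $\sum_j2^{x_j}$ is expressible. So are weighted sums of order statistics with non-negative weights, since sorting needs only max and min.

## 3. Corners and the bisection algorithm

The number of corners measures how far an objective is from being max-linear.

PROPOSITION 3.1 The number $\kappa(n,T,\alpha)$ is the least number of max-linear functions $g_i$ such that, for $x\in G$, we have $f_n(x)\leqslant\alpha$ if and only if $\min_ig_i(x)\leqslant0$.

*Proof.* The functions $\max_j(x_j-u_j)$, where $u$ runs over the corners, give such a representation. In any representation, the set $\{x\in G;\ g_i(x)\leqslant0\}$ is closed under $\oplus$, and so it contains at most one corner. □

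We say that the corners of $f$ are 'listable' if some algorithm, given $n$, $T$ and an integer $\alpha$ between $f_n(0,\dots,0)$ and $f_n(T,\dots,T)$, lists them in time polynomial in $n$ and $T$. The bisection method of Butkovič & Aminu (2009) then takes the following form.

ALGORITHM 3.1 CORNERMIN (minimization by corners)

Input: A system (1) and a horizon $T$.
Output: An optimal solution or an indication of infeasibility.

1. Find an integer solution and store it. If there is none, stop.
2. $\alpha_0:=f_n(0,\dots,0)-1$, $\alpha_1:=f_n(T,\dots,T)$.
3. If $\alpha_1-\alpha_0=1$, then stop and return the last stored solution ($f^{\min}=\alpha_1$).
4. $\alpha:=\lfloor(\alpha_0+\alpha_1)/2\rfloor$. For every corner $u$ at level $\alpha$, look for an integer solution with $x\leqslant u$.
5. If one is found, store it and set $\alpha_1:=\alpha$. Otherwise set $\alpha_0:=\alpha$. Go to 3.

THEOREM 3.1 Algorithm CORNERMIN is correct. It is pseudo-polynomial if $f$ is computable and its corners are listable.

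*Proof.* By Lemma 2.1, $f^{\min}\leqslant\alpha$ if and only if some integer solution has $x$ below a corner at level $\alpha$. Hence $\alpha_0<f^{\min}\leqslant\alpha_1$ throughout. The values of a computable objective have polynomially many digits, which bounds the number of iterations. The checks are made by Lemma 2.3. □

## 4. The expressible case

Fix $n$, $T$, $\alpha$ and a monotone circuit of size $\sigma$ for $[f_n(x)>\alpha]$. Lemma 2.2 provides no negations. We show that the objective supplies them.

LEMMA 4.1 Any circuit $D$ on $G$ can be converted in polynomial time to a monotone circuit $D'$ such that

(a) $D'(x)\leqslant D(x)$ whenever $f_n(x)\leqslant\alpha$;

(b) $D'(x)=D(x)$ whenever $x$ is a corner at level $\alpha$.

*Proof.* Let $x^{j,t}$ be the vector $x$ with its $j$th component replaced by $t$, and put

$$\mu_{jt}(x)=[f_n(x^{j,t})>\alpha].$$

Fixing some inputs of the given circuit yields a monotone circuit for $\mu_{jt}$. If $f_n(x)\leqslant\alpha$ and $x_j\geqslant t$, then $x^{j,t}\leqslant x$ and so $\mu_{jt}(x)=0$. If $x$ is a corner and $x_j<t$, then $\mu_{jt}(x)=1$ by maximality. Thus $\mu_{jt}(x)\leqslant\neg[x_j\geqslant t]$ on the sublevel set, with equality at its corners.

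Move all negations of $D$ to the inputs by de Morgan's laws, which at most doubles the size. Then replace each $\neg[x_j\geqslant t]$ by $\mu_{jt}$. The remaining gates are monotone, and both statements follow. □

Since nothing is known about the arrangement of the corners, we hash them. The use of translates is as in Lautemann (1983).

LEMMA 4.2 Let $X\subseteq\mathbb F_2^{\ell}$ and $|X|=2^r$. There are a linear map $H:\mathbb F_2^\ell\to\mathbb F_2^r$ and vectors $w_0,\dots,w_r$ such that the sets $H(X)+w_i$ cover $\mathbb F_2^r$.

*Proof.* For a uniformly random $H$, the expected number of pairs in $X\times X$ with equal images is at most $2^{r+1}$. Fix an $H$ with at most this many. The Cauchy–Schwarz inequality gives $|H(X)|\geqslant2^{r-1}$. By averaging, any subset of $\mathbb F_2^r$ is at least half covered by some translate of $H(X)$. Apply this $r+1$ times to the points not yet covered. □

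THEOREM 4.1 Let $2\leqslant 2^r\leqslant\kappa(n,T,\alpha)$. There is a string of length polynomial in $n$, $T$ and $\sigma$ with the following property. Given the string, any circuit $\varphi$ with $r$ inputs can be converted in polynomial time to a system with $n$ variables $x_j$, horizon $T$ and $K=T$ for which

$$f^{\min}\leqslant\alpha\iff\varphi\text{ is satisfiable}.$$

*Proof.* Let $b(x)\in\mathbb F_2^{nT}$ be the vector of bits of $x$, and note that $r\leqslant nT$. Apply Lemma 4.2 to the vectors $b(u)$ of $2^r$ corners. The string consists of $H,w_0,\dots,w_r$ and the circuit for $[f_n(x)>\alpha]$. Put

$$D(x)=\bigvee_{i=0}^r\varphi\bigl(H(b(x))+w_i\bigr),$$

form $D'$ by Lemma 4.1, and convert $D'$ to a system by Lemma 2.2.

If $\varphi$ is satisfiable, then $D(u)=1$ for some corner $u$. Hence $D'(u)=1$, and $u$ extends to a solution of cost at most $\alpha$. Conversely, if $f^{\min}\leqslant\alpha$, then some $x\in G$ has $f_n(x)\leqslant\alpha$ and $D'(x)=1$. Hence $D(x)=1$, and $\varphi$ is satisfiable. □

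We may take $r=\lfloor\log\kappa\rfloor$. Trying all corners thus corresponds, up to a factor of two, to trying all inputs of $\varphi$.

COROLLARY 4.1 Let $f$ be expressible and $\varepsilon>0$. Suppose that for every large $n$ there are $T\leqslant n$ and $\alpha$ with $\kappa(n,T,\alpha)\geqslant2^{n^\varepsilon}$. Then $\mathrm{MLP}(f)$ has no pseudo-polynomial algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

*Proof.* Apply Theorem 4.1 with $n=\lceil r^{1/\varepsilon}\rceil$, using the string and $\alpha$ as advice. □

Slower growth requires a finer assumption. For $s\geqslant r$, let $\mathrm{sat}(r,s)$ be the least size of a circuit that decides, from their descriptions, the satisfiability of circuits with $r$ inputs and size at most $s$.

HYPOTHESIS (H) For every $\gamma$ there is a $\delta>0$ such that, for every sufficiently large $r$, we have $\mathrm{sat}(r,s)>2^{\delta r}s^\gamma$ for some $s$.

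In other words, size $2^{o(r)}s^{O(1)}$ is not achievable along any infinite sequence of values of $r$. Time $2^{o(r)}s^{O(1)}$ for circuit satisfiability characterizes $\mathrm{FPT}=\mathrm{W[P]}$ (Abrahamson *et al.*, 1995). So (H) is a non-uniform, almost-everywhere form of $\mathrm{FPT}\neq\mathrm{W[P]}$.

It should not be confused with the exponential time hypothesis for 3-SAT, whose refutation was announced recently (OpenAI, 2026; Claude, 2026). Under the usual encoding of a circuit by clauses, those algorithms are subexponential in $s$ rather than in $r$. The next theorem shows that, for computation by circuits, (H) is exactly the assumption needed.

THEOREM 4.2 Hypothesis (H) is equivalent to the following statement: if $f$ is expressible and $f^{\min}$ is computed by circuits of pseudo-polynomial size, then $\kappa(n,T,\alpha)$ is bounded by a polynomial in $n$ and $T$.

*Proof.* Assume (H) and let $f$ be such an objective. Put $r=\lfloor\log\kappa(n,T,\alpha)\rfloor$, where we may suppose $\kappa\geqslant2$. By Theorem 4.1 there is a constant $\gamma$, depending only on $f$, with

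$$\mathrm{sat}(r,s)\leqslant(2nT)^\gamma s^\gamma\quad\text{for all }s.$$

By (H), either $r$ is less than a constant or $2^{\delta r}<(2nT)^\gamma$. Since $\kappa<2^{r+1}$, the bound follows.

Now suppose that (H) fails for some $\gamma$. For every $l\geqslant1$ there are then arbitrarily large $r_l$ with $\mathrm{sat}(r_l,s)\leqslant2^{r_l/l}s^\gamma$ for all $s$. Choose them so that the numbers $n_l=\lceil2^{r_l/l}\rceil$ increase and $n_l\geqslant2r_l$. Put

$$f_{n_l}(x)=\max_{1\leqslant i\leqslant r_l}\min(x_{2i-1},x_{2i}),$$

and $f_n(x)=\max_jx_j$ for all other $n$. This objective is expressible.

For $n=n_l$ and an integer $0\leqslant\alpha<T$, a corner has the value $\alpha$ at one member of each pair and $T$ elsewhere. So there are $2^{r_l}\geqslant(n_l/2)^l$ corners, indexed by $r_l$ bits, and $\kappa$ is not polynomially bounded. By Lemma 2.3, $f^{\min}\leqslant\alpha$ is equivalent to the satisfiability of a circuit with $r_l$ inputs and pseudo-polynomial size $s$. This is decided by a circuit of size at most $n_ls^\gamma$. Trying all $\alpha$, and checking feasibility, gives $f^{\min}$. For the other $n$ there is only one corner at each level. □

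THEOREM 4.3 Assume (H), and let $f$ be computable and expressible. Then $\mathrm{MLP}(f)$ has a pseudo-polynomial algorithm if and only if the corners of $f$ are listable.

*Proof.* Sufficiency is Theorem 3.1. Suppose that a pseudo-polynomial algorithm exists. By Theorem 4.2 the number of corners is polynomially bounded, and it remains to find them.

Let corners $u^1,\dots,u^l$ at level $\alpha$ be known, where $l\geqslant0$. The condition that $x\not\leqslant u^i$ for all $i$ is the monotone circuit $\bigwedge_i\bigvee_j[x_j\geqslant u^i_j+1]$. Minimize $f_n$ subject to it, using Lemma 2.2. If the system is infeasible or the minimum exceeds $\alpha$, then the list is complete. Otherwise take an integer optimal $x$, and increase its components in unit steps for as long as it stays in $G$ and $f_n(x)\leqslant\alpha$. The result is a new corner. □

Under these assumptions, therefore, CORNERMIN can be run in pseudo-polynomial time whenever any method can.

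## 5. Examples

We begin with the min–max functions of Gunawardena (1994). Let $f_n$ be given by a sequence of steps, constructible in time polynomial in $n$. Each step takes a maximum or a minimum of earlier results, or adds an integer of polynomially bounded absolute value. By distributivity,

$$f_n(x)=\min_{g\in\Gamma_n}g^\top\otimes x,\tag{3}$$

where $\Gamma_n\subseteq(\mathbb Z\cup\{-\infty\})^n$ is finite. We delete redundant vectors, so that those in $\Gamma_n$ are pairwise incomparable.

COROLLARY 5.1 Assume (H). For such an objective the following are equivalent:

(a) $\mathrm{MLP}(f)$ has a pseudo-polynomial algorithm;

(b) $\Gamma_n$ can be listed in time polynomial in $n$;

(c) $\mathrm{MLP}(f)$ has a polynomial algorithm for binary input.

*Proof.* Let $W$ be the sum of the absolute values of the constants used. All intermediate results on $G$ are integers in $[-W,T+W]$, so $f$ is expressible. The finite components of the vectors $g$ lie in $[-W,W]$. For $T=2W+1$ and $\alpha=W$, the corners are therefore the vectors with components $\min(T,W-g_j)$, and they determine $\Gamma_n$. Hence (a) implies (b) by Theorem 4.3.

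Given (b), the corners at any level $\alpha$ are among the vectors with components $\min(T,\alpha-g_j)$. So CORNERMIN makes $O(|\Gamma_n|\log(T+1))$ checks. Each check is a two-sided system, solvable in polynomial time through mean-payoff games (Akian *et al.*, 2012; Comin, 2026). This gives (c), which implies (a). □

For instance, let the processors be the edges of a network, and let $f_n$ be the first time at which the started processors connect two given nodes. Then $\Gamma_n$ corresponds to the simple paths between these nodes. Under (H), a sequence of networks can only be tractable if it has polynomially many such paths.

Next, let $x_{[1]}\geqslant\dots\geqslant x_{[n]}$ be the components of $x$ in non-increasing order.

COROLLARY 5.2 Assume (H). Let $f_n(x)=\sum_iw_{ni}x_{[i]}$, where the $w_{ni}$ are non-negative integers computable in time polynomial in $n$. Then $\mathrm{MLP}(f)$ has a pseudo-polynomial algorithm if and only if there is a constant $e\geqslant1$ such that $w_{ni}=0$ whenever $e<i\leqslant n-e$.

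*Proof.* The objective is expressible by Proposition 2.1. If $w_{ni}>0$, take $T=1$ and $\alpha=w_{n1}+\dots+w_{n,i-1}$. The corners are the $\binom n{i-1}$ vectors with $i-1$ ones. These numbers are polynomially bounded only if $e$ exists.

Suppose that $e$ exists and $n>2e$. Raising $x_{[e+1]},\dots,x_{[n-e]}$ to $x_{[e]}$ does not change the cost. So a corner is determined by the positions and values of its $e$ greatest and $e$ least components. This leaves at most $(n(T+1))^{2e}$ candidates, each easily tested. □

Counting corners can also locate a border exactly. In the next objective, a delay of processor $j$ by one unit or more costs $\lambda^{j-1}$. A common denominator is understood to be cleared.

COROLLARY 5.3 Let $\lambda\geqslant1$ be rational and $f_n(x)=\sum_j\lambda^{j-1}\min(x_j,1)$. If $\lambda\geqslant2$, then $\mathrm{MLP}(f)$ has a pseudo-polynomial algorithm. If $\lambda<2$, it has none unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

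*Proof.* All corners lie in $\{0,T\}^n$. If $\lambda\geqslant2$, the cost orders their supports lexicographically. The greatest support $E$ of cost at most $\alpha$ is found greedily. Every smaller support lies in $\{1,\dots,j-1\}\cup\{l\in E;\ l>j\}$ for some $j\in E$. So the corners are listable.

If $\lambda<2$, take $T=1$. All weights are at least 1, so every vector with cost in $(\alpha-1,\alpha]$ is a corner at level $\alpha$. All costs lie in $[0,n\lambda^n]$. Hence some level has at least $2^n/(n\lambda^n+2)$ corners, and Corollary 4.1 applies. □

## 6. An easily solvable case with many corners

We now show that expressibility cannot be omitted from Theorem 4.3. The objective will be

$$f_n(x)=\min_{F\in\mathcal F}\ \max_{j\in N\setminus F}x_j,\tag{4}$$

where $\mathcal F$ is a union of layers of subsets of $N$. Each layer imitates random sets, and higher layers are larger and sparser. If a small monotone circuit rejects the whole of a suitable low layer, we shall be able to list all the members of higher layers that it accepts. The construction is of asymptotic interest only.

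Let $L$ be the power of 2 with $\log n\leqslant L<2\log n$. Let $J$ be the greatest positive integer with $(J+8)3^{J+1}\leqslant\log L$. For the finitely many $n$ without such a $J$, put $f_n(x)=\max_jx_j$. For $i=1,\dots,J$ define

$$k_i=2^{(J+8)3^{J-i}},\qquad h_i=k_i^3,\qquad Q_i=2^{2^iL},\qquad q_i=Q_i^{1/h_i},\qquad\rho_i=q_i^{5k_i}.$$

Then $h_i^3\leqslant L$, and so $q_i$ is a power of 2 with $q_i\geqslant32$. Also

$$512\leqslant k_i\leqslant n/4,\qquad h_{i+1}=k_i,\qquad Q_1<n^4,\qquad Q_{i+1}=Q_i^2,\qquad\rho_J\leqslant2^{L/4}\leqslant n/2.\tag{5}$$

The field $\mathbb F_{Q_i}$ has degree at most $L^2$ over $\mathbb F_2$, so it can be constructed deterministically in time polynomial in $L$ (Shoup, 1990). Let $v_1,\dots,v_n$ be its first $n$ elements. For $a\in\mathbb F_{Q_i}$ put

$$F_i(a)=\{j\in N;\ \mathrm{Nm}(a+v_j)=1\},\qquad\text{where }\mathrm{Nm}(b)=\prod_{l=0}^{h_i-1}b^{q_i^l}.$$

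The layer $\mathcal F_i$ consists of those sets $F_i(a)$ that have at most $n/2$ elements, and $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_J$. In the next two lemmas we drop the index $i$ from the parameters and from $F_i(a)$.

LEMMA 6.1 Let $a$ be uniformly distributed in $\mathbb F_Q$, and let $p=1/(q-1)$.

(a) For every $U\subseteq N$, $\ \bigl|\Pr(U\subseteq F(a))-p^{|U|}\bigr|\leqslant2|U|Q^{-1/2}$.

(b) If $|U|\leqslant k$, then $\Pr\bigl(U\subseteq F(a),\ |F(a)|\leqslant n/2\bigr)\geqslant p^{|U|}/2$.

(c) If $P_1,\dots,P_\rho\subseteq N$ are pairwise disjoint and have at most $k$ elements each, then $F(a)$ contains none of them with probability at most $2Q^{-1/8}$.

*Proof.* (a) Let $u=|U|\geqslant1$, and let $\chi$ be a multiplicative character of $\mathbb F_Q$ of order $q-1$. For $b\neq0$ we have $[\mathrm{Nm}(b)=1]=p\sum_{e=0}^{q-2}\chi(b^e)$. Hence

$$\Pr(U\subseteq F(a))=\frac{p^u}Q\sum_{e\in\{0,\dots,q-2\}^U}\ \sum_a\chi\Bigl(\prod_{j\in U}(a+v_j)^{e_j}\Bigr),$$

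where $a$ avoids the $u$ values $-v_j$. For $e=0$ the inner sum is $Q-u$.

Weil's theorem states that $|\sum_{a\in\mathbb F_Q}\chi(P(a))|\leqslant(u-1)\sqrt Q$ if $P$ is monic, has at most $u$ distinct roots and is not a $(q-1)$th power (Lidl & Niederreiter, 1997, Theorem 5.41). So every other inner sum has modulus at most $(u-1)\sqrt Q+u$. There are $p^{-u}$ vectors $e$, and (a) follows.

(b) Let $u=|U|$. For sets with at most $k+1$ elements, the error in (a) is at most $2(k+1)q^{-k^3/2}\leqslant p^{u+1}$. Thus $U\subseteq F(a)$ has probability at least $p^u(1-p)$. For each $j\notin U$, the event $U\cup\{j\}\subseteq F(a)$ has probability at most $2p^{u+1}$.

If $U\subseteq F(a)$ and $|F(a)|>n/2$, then at least $n/4$ of the latter events occur. By Markov's inequality this has probability at most $8p^{u+1}$. Finally, $1-9p\geqslant1/2$.

(c) Put $R=q^k$ and $t=k^2/16$. Then $R^t=Q^{1/16}$, $\rho=R^5$ and $t^2\leqslant R$. For $F\subseteq N$ let

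$$Z(F)=\frac1\rho\sum_{l=1}^\rho\bigl(p^{-|P_l|}[P_l\subseteq F]-1\bigr).$$

If $F$ contains no $P_l$, then $Z(F)=-1$. It therefore suffices to bound the expectation of $Z(F(a))^{2t}$.

First let $F$ contain each element independently with probability $p$. The summands are then independent, with mean 0 and modulus at most $R$. In the expansion of $Z^{2t}$, only index sequences in which no index occurs exactly once contribute. There are at most $\rho^tt^{2t}$ of these. So the expectation is at most

$$(t^2R^2/\rho)^t\leqslant R^{-2t}=Q^{-1/8}.$$

Now $Z^{2t}$ is a linear combination of functions $[U\subseteq F]$ with $|U|\leqslant2tk=h/8$. The moduli of its coefficients sum to at most $(R+1)^{2t}\leqslant Q^{1/4}$. By (a), replacing $F$ by $F(a)$ changes the expectation by at most $hQ^{-1/4}\leqslant Q^{-1/8}$. □

LEMMA 6.2 Given $U\subseteq N$ with $|U|=h$, all $a$ with $U\subseteq F(a)$ can be listed in time polynomial in $n$.

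*Proof.* Each such $a$ gives a common zero $X_l=a^{q^l}$ of the polynomials

$$P_j=\prod_{l=0}^{h-1}\bigl(X_l+v_j^{q^l}\bigr)-1\qquad(j\in U).$$

We use two known facts.

- Over any field, $h$ equations $\prod_l(X_l-a_{lj})=b_j$ in $h$ unknowns have at most $h!$ solutions, provided that for each $l$ the $a_{lj}$ are distinct (Kollár *et al.*, 1996, Theorem 3.3).
- If $P$ vanishes at all common zeros, over the algebraic closure, of $h$ polynomials $P_j$ of degree $h\geqslant3$ in $h$ variables, then a power of $P$ equals $\sum_jG_jP_j$ with $\deg G_jP_j\leqslant(1+\deg P)h^h$ (Kollár, 1988, Corollary 1.7).

By the first fact, a non-zero polynomial $P(X_0)$ of degree at most $h!$ vanishes at all the common zeros. By the second, the span of the monomial multiples of the $P_j$ of degree at most $h^{2h}$ contains a non-zero polynomial in $X_0$ alone. This is a statement of linear algebra, so it holds over $\mathbb F_Q$ too.

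Gaussian elimination finds such a polynomial in $h^{O(h^2)}$ field operations. This number is polynomial in $n$ because $h^3\leqslant L$. In characteristic 2, the roots in $\mathbb F_Q$ can be found deterministically in time polynomial in the degree and $\log Q$ (Berlekamp, 1970). Every required $a$ is a root, and each root can be tested directly. □

A 'sunflower' is a collection of sets whose pairwise intersections all equal one set, the 'core'. Its 'petals' are its members with the core removed. Any family of more than $k!\rho^k$ sets with at most $k$ elements each contains a sunflower with $\rho$ members (Erdős & Rado, 1960). The usual greedy proof finds one in polynomial time. Below, a circuit reads a set $F\subseteq N$ through the bits $[j\in F]$.

ALGORITHM 6.1 LAYERSEARCH (search for an accepted set)

Input: A monotone circuit $C$ of size $s$ with $n$ inputs.
Output: An $F\in\mathcal F$ with $C(F)=1$, or an indication that there is none.

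1. Let $i$ be the least index with $Q_i\geqslant s^{64}$, or $i=J$ if there is no such index.
2. Test all members of $\mathcal F_1,\dots,\mathcal F_i$. If one is accepted, return it. Otherwise, if $i=J$, stop (there is none).
3. $k:=k_i$, $\rho:=\rho_i$, $\beta:=q_i^{6k^2}$, $\mathcal W:=\emptyset$. For every node $g$, from the inputs to the output, form a family $\mathcal A_g$ as follows.
   - For the input $j$ take $\{\{j\}\}$. For the constants 0 and 1 take $\emptyset$ and $\{\emptyset\}$.
   - For $g'\vee g''$ take $\mathcal A_{g'}\cup\mathcal A_{g''}$.
   - For $g'\wedge g''$ take all sets $U'\cup U''$ with $U'\in\mathcal A_{g'}$, $U''\in\mathcal A_{g''}$, and move those with more than $k$ elements to $\mathcal W$.
   - While $|\mathcal A_g|>\beta$, find a sunflower with $\rho$ members in $\mathcal A_g$ and replace these members by the core.
4. For every $W\in\mathcal W$ and every $l>i$, choose $U\subseteq W$ with $|U|=h_l$. List and test the members of $\mathcal F_l$ that contain $U$. Return an accepted one, or report that there is none.

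THEOREM 6.1 Algorithm LAYERSEARCH is correct and runs in time polynomial in $n$ and $s$.

*Proof.* Write $Q=Q_i$ and $q=q_i$. By (5), $Q\leqslant\max(n^4,s^{128})$, so Step 2 is polynomial.

Suppose that Step 3 is reached. The sunflowers exist because $\beta\geqslant k!\rho^k$. Each family initially has at most $\beta^2$ members. So both $|\mathcal W|$ and the total number of sunflowers used are at most

$$s\beta^2\leqslant Q^{1/64+12/k}\leqslant Q^{1/16}.\tag{6}$$

Step 4 is possible because $|W|>k=h_{i+1}\geqslant h_l$. The time bound now follows from Lemma 6.2.

Call $F\subseteq N$ 'regular' if it contains a petal of every sunflower used. For every node $g$ we have:

(i) if $g(F)=1$, then $F$ contains a member of $\mathcal A_g$ or of $\mathcal W$;

(ii) if $F$ is regular and contains a member of $\mathcal A_g$, then $g(F)=1$.

Both statements hold at the inputs and constants, and both are preserved by the rules for OR and AND. Replacing a sunflower by its core preserves (i), since the core lies in each member. It preserves (ii), since a regular set containing the core contains a whole member.

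We claim that the family at the output is empty. Suppose that it has a member $U$. By Lemma 6.1(b), $U\subseteq F_i(a)\in\mathcal F_i$ with probability at least $q^{-k}/2$. By Lemma 6.1(c) and (6), $F_i(a)$ fails to be regular with probability at most $2Q^{-1/16}<q^{-k}/2$. Hence some regular member of $\mathcal F_i$ contains $U$. By (ii) it is accepted, and the algorithm would have stopped at Step 2. This proves the claim.

By (i), therefore,

$$\text{every set accepted by }C\text{ contains a member of }\mathcal W.\tag{7}$$

So Step 4 tests every accepted member of the remaining layers. □

THEOREM 6.2 The objective (4) has the following properties.

(a) It is computable, and $\mathrm{MLP}(f)$ has a pseudo-polynomial algorithm.

(b) $\kappa(n,1,0)\geqslant n^{\sqrt{\log\log n}}$ for all sufficiently large $n$.

(c) It is not expressible.

*Proof.* (a) Let $\alpha\in\{0,\dots,T\}$, and let $u^F$ have components $T$ on $F$ and $\alpha$ elsewhere. For $x\in G$, we have $f_n(x)\leqslant\alpha$ if and only if $x\leqslant u^F$ for some $F\in\mathcal F$. Each bit of $u^F$ is either 1 or of the form $[j\in F]$. So Lemma 2.3 gives a monotone circuit of pseudo-polynomial size that accepts $F$ exactly when some solution has $x\leqslant u^F$.

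Run LAYERSEARCH on this circuit for each $\alpha$. The least successful $\alpha$ is $f^{\min}$, and Lemma 2.3 then gives an optimal solution. To evaluate $f_n(x)$, use instead the conjunction of $[j\in F]$ over all $j$ with $x_j>\alpha$.

(b) The corners are the characteristic vectors of the maximal members of $\mathcal F$. By (5), each member misses at least $\rho_J$ elements of $N$. By Lemma 6.1(c), applied to singletons, it contains $F_J(a)$ with probability at most $2Q_J^{-1/8}$. By Lemma 6.1(b) with $U=\emptyset$, the set $F_J(a)$ lies in some maximal member with probability at least $1/2$. Hence

$$\kappa(n,1,0)\geqslant\tfrac14Q_J^{1/8}\geqslant\tfrac14n^{2^J/8}.$$

The choice of $J$ gives $(J+9)3^{J+2}>\log\log n$. So $2^J\geqslant9\sqrt{\log\log n}$ for large $n$, and (b) follows.

(c) Let $n$ be large and $T=1$. Suppose that a monotone circuit of size $s\leqslant Q_{J-1}^{1/64}$ computes $[f_n(x)>0]$. It accepts exactly the sets that lie in no member of $\mathcal F$. On this circuit LAYERSEARCH reaches Step 3, so (6) and (7) hold.

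Form a random set by taking each element of $N$ independently with probability $n^{-1/2}$. It lies in a member of $\mathcal F$ with probability at most $2Q_J\exp(-\sqrt n/2)<1/2$. Since $|\mathcal W|\leqslant Q_J\leqslant n^{2^{J+1}}$ and $k\geqslant2^{J+8}$, it contains a member of $\mathcal W$ with probability at most $|\mathcal W|n^{-k/2}<1/2$. This contradicts (7). As $Q_{J-1}$ is superpolynomial in $n$, statement (c) follows. □

Thus, under (H), corners give the exact criterion for computable expressible objectives, but they do not give it for all isotone ones. We leave open what the criterion is in general.
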